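# On Query Optimal Probability Paths: Improving on Flow Matching Takes Exponentially Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow-based generative models are trained on Gaussian probability paths. The Kinetic Energy (KE) of these paths exceeds the Optimal Transport (OT) cost, and many methods try to remove the excess. We ask how much of it any efficient method can remove, given data samples and the vector fields of all Gaussian paths. For datasets of $e^{Rd}$ points in $\mathbb R^d$ with i.i.d. coordinates we find the exact answer as $d\to\infty$. (i) No algorithm making $e^{o(d)}$ queries can generate the data with KE below an explicit threshold. (ii) The coupling produced by ordinary Flow Matching attains this threshold, and $O(d^2)$ vector field queries suffice to approach it. (iii) The OT cost is strictly smaller. Sampling therefore takes polynomially many queries, while approximating OT within a fixed factor takes exponentially many. (iv) OT stays out of reach even when every coordinate has its own noise level.

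## 1. Introduction

Diffusion and Flow Matching models regress a vector field that carries Gaussian noise to data along a prescribed path (Song et al., 2021; Lipman et al., 2023; Liu et al., 2023; Albergo & Vanden-Eijnden, 2023). The standard choices are Gaussian paths, defined by the conditionals
$$p_t(x|x_1)=\mathcal N(x\,|\,a_tx_1,m_t^2I_d).\tag{1}$$
The ideal path would be the OT path, which has the least KE and can be sampled in one step. Shaul et al. (2023) found the least KE within the family (1). They showed that it depends on the data only through a scalar *data separation function* $\lambda$, and suggested that further progress would require different conditionals.

The family (1) is one notion of tractability, but much more can be built from it. A trained model can be rectified, distilled, guided, searched over, or combined with minibatch OT. Could some efficient procedure of this kind reach the OT cost? If not, where must it stop?

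The goal of this paper is to minimize KE over *all* such procedures. An algorithm may use unlimited computation, and we count only its accesses to the data. On a natural class of random datasets, the least energy reachable with subexponentially many accesses is
$$\mathcal E_{\rm FM}=W_2^2\big(\mathcal N(0,1),\operatorname{law}(\hat X_{s_*})\big)+1-\lambda(s_*),\qquad \int_0^{s_*}s\,(1-\lambda(s))\,ds=R.\tag{2}$$
Here $\lambda$ and the denoised variable $\hat X_s$ refer to a single coordinate. The value $\mathcal E_{\rm FM}$ is exactly the limiting transport cost of the Flow Matching map, and it is strictly larger than the OT cost. On these datasets, straightening the Flow Matching trajectories is the last improvement that can be made efficiently.

The key observation is that an algorithm can only discover points that look like random draws from a Euclidean ball. Such draws have the correct coordinate statistics only if they imitate Gaussian denoising.

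## 2. Preliminaries

The noise is $z\sim p=\mathcal N(0,I_d)$, and the data distribution $q$ has bounded support. We write $\gamma=\mathcal N(0,1)$, $W_1$ and $W_2$ for Wasserstein distances, and $\mathsf I$ for mutual information.

Let $Y_s=sX+N$, where $X\sim q$ and $N\sim p$ are independent. The denoiser and the data separation function are
$$D_q(y,s)=\mathbb E[X\,|\,Y_s=y],\qquad \lambda_q(s)=\tfrac1d\,\mathbb E\|D_q(Y_s,s)\|^2 .$$
We use the I–MMSE identity (Guo et al., 2005):
$$\mathsf I(X;Y_s)=\int_0^s u\,\mathbb E\|X-D_q(Y_u,u)\|^2\,du.\tag{3}$$

With $s_t=a_t/m_t$, the marginal vector field of (1) is
$$u_t(x)=\frac{\dot m_t}{m_t}x+m_t\dot s_t\,D_q(x/m_t,s_t).$$
In the variable $y=x/m_t$, its trajectories solve
$$\frac{dy_s}{ds}=D_q(y_s,s),\qquad y_0=z,\tag{4}$$
and $y_s$ has the law of $Y_s$. All Gaussian paths therefore share the endpoint map $T_q(z)=\lim_{s\to\infty}y_s/s$, which we call the *Flow Matching map*. The limit exists almost surely and has law $q$, because the trajectories of the Cond-OT path $(a_t,m_t)=(t,1-t)$ have finite expected energy.

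## 3. Tractable probability paths

From now on, $q$ is uniform on points $x^1,\dots,x^n\in\mathbb R^d$.

**Queries.** An algorithm can access $q$ in two ways.

A *field query* specifies any $(y,s)$ and returns a vector within Euclidean distance $\eta$ of $D_q(y,s)$. We call $\eta$ the accuracy. This gives the vector field of every Gaussian path at every point, including points far from the path.

A *sample query* specifies a center $c$ and a positive nonincreasing function $\varphi$. It returns the exact point $x^i$ with probability proportional to $\varphi(\|x^i-c\|)$. Constant $\varphi$ gives training samples. Gaussian $\varphi$ gives posterior samples of $X$ given $Y_s$. Other choices give the posteriors of heavy-tailed radial noise models.

We also consider *coordinatewise queries*. These replace the Euclidean norm by $(\sum_j\omega_jx_j^2)^{1/2}$, with positive weights chosen anew for each query. Their field version returns the mean of the corresponding Gaussian posterior with accuracy $\eta$. This models a separate noise level for each coordinate.

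**Algorithms and their energy.** An algorithm receives $z\sim p$, makes adaptive and possibly randomized queries, and outputs a trajectory $(\xi_t)_{t\in[0,1]}$ with $\xi_0=z$. Queries made during training count toward its budget. Its energy is
$$\mathcal E=\frac1d\,\mathbb E\int_0^1\|\dot\xi_t\|^2dt\ \ge\ \frac1d\,\mathbb E\|\xi_1-z\|^2,\tag{5}$$
with equality for straight trajectories of constant speed. For the trajectories of a vector field, $\mathcal E$ is the usual KE.

Let $\hat q$ be the law of $\xi_1$ given the dataset. The algorithm is *$\delta$-valid* if $\mathbb E\,W_2^2(\hat q,q)\le\delta d$. When the dataset is random, expectations include its randomness.

### 3.1 What an algorithm can find

Our first result holds for an arbitrary population density. Let $\mathcal K$ be the family of closed balls. If coordinatewise queries are allowed, let it be the family of closed axis-parallel ellipsoids.

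**Theorem 3.1.** *Let $x^1,\dots,x^n$, $n\ge2$, be independent samples from a distribution $P$ with a density. Fix the input of an algorithm that makes at most $Q$ sample queries. For every Borel set $B$ and every $r>0$,*
$$\begin{aligned}\mathbb P\big(\exists i:\ x^i\in B,\ \|\xi_1-x^i\|\le r\big)\le{}&30\,Qd\log^2(2n)\sup_{K\in\mathcal K:\ P(K)\ge1/n}P(B\,|\,K)\\&+n\sup_cP\{x:\|x-c\|\le r\}+\frac1n .\end{aligned}$$

The second term accounts for guessing a data point. The first says that adaptivity helps little: a property that is rare in every ball of mass at least $1/n$ is hard to find in the dataset. The proof is in Appendix A.1.

## 4. Query optimal paths in high dimensions

**Random data and main results.** Fix $R>0$ and a law $\mu$ on a compact interval $J\subset[-b,b]$. Assume that $\mu$ has mean $0$, variance $1$, and a density bounded above and away from zero on $J$. The uniform law on $[-\sqrt3,\sqrt3]$ is an example. The dataset consists of $n=\lceil e^{Rd}\rceil$ independent samples from $P=\mu^{\otimes d}$. Algorithms may know $\mu$ and $R$.

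For a scalar $X\sim\mu$, write $\hat X_s=D_\mu(Y_s,s)$ and $\lambda=\lambda_\mu$. By (3), the function
$$\mathsf I(s)=\mathsf I(X;Y_s)=\int_0^su(1-\lambda(u))\,du$$
is continuous and strictly increasing. Comparing the entropy of $Y_s$ with those of $sX$ and $\mathcal N(0,1+s^2)$ gives $\mathsf I(s)=\log s+O(1)$ for $s\ge1$. Hence there is a unique $s_*$ with $\mathsf I(s_*)=R$. Define
$$\rho(s)=\max\mathbb E[G\hat X_s],\qquad \rho_{\rm OT}=\sup\{\mathbb E[GX]:\ \mathsf I(G;X)\le R\},$$
where both optimizations range over couplings with $G\sim\gamma$. Put
$$\mathcal E_{\rm FM}=2-2\rho(s_*),\qquad \mathcal E_{\rm OT}=2-2\rho_{\rm OT}.$$
The first definition agrees with (2), since $\mathbb E\hat X_s^2=\lambda(s)$.

**Theorem 4.1.** *For every $\varepsilon>0$ and every sufficiently small $\delta>0$, the following holds for large $d$. Field queries can be answered with accuracy $e^{-\delta d}$ so that every $\delta$-valid algorithm making at most $e^{\delta d}$ sample and field queries has*
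$$\mathcal E\ge\mathcal E_{\rm FM}-\varepsilon .$$

Flow Matching meets this bound.

**Theorem 4.2.**

*(i) As $d\to\infty$, $\ \frac1d\mathbb E\|T_q(z)-z\|^2\to\mathcal E_{\rm FM}$.*

*(ii) For every $\varepsilon>0$ there is an $o(1)$-valid algorithm with $\mathcal E\le\mathcal E_{\rm FM}+\varepsilon$ for large $d$. It needs either one sample query or $O(d^2)$ field queries of accuracy $1/d$.*

Optimal transport does strictly better. Let $\mathcal E_\infty=W_2^2(\gamma,\mu)$ be the OT cost per coordinate of the population.

**Theorem 4.3.** *For every $\mu$ and $R$ as above,*
$$\lim_{d\to\infty}\tfrac1d\,\mathbb E\,W_2^2(p,q)=\mathcal E_{\rm OT}<\mathcal E_{\rm FM}.$$
*Moreover, there is $c_\mu>0$ such that for all large $R$,*
$$0\le\mathcal E_{\rm OT}-\mathcal E_\infty\le2e^{-2R},\qquad \mathcal E_{\rm FM}-\mathcal E_\infty\ge c_\mu\sqrt R\,e^{-2R}.\tag{6}$$

By (6), no uniform constant-factor approximation is possible for the cost in excess of $\mathcal E_\infty$. Together, the three theorems give the following.

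> **Corollary 4.4.** On these datasets, the Flow Matching coupling is asymptotically optimal among all valid algorithms with subexponential query budget and precision. Sampling $q$ takes $O(d^2)$ field queries. For some $\delta>0$, a $\delta$-valid algorithm with energy at most $(1+\delta)\mathcal E_{\rm OT}$ needs more than $e^{\delta d}$ queries of accuracy $e^{-\delta d}$.

The same bound applies to computing the OT map with mean squared error $\delta d$, for small $\delta$, since that would give a valid algorithm of nearly optimal energy. Per-coordinate noise levels do not remove the obstruction.

**Theorem 4.5.** *If coordinatewise queries are allowed, Theorem 4.1 holds with $\mathcal E_{\rm FM}$ replaced by a constant $\mathcal E'=\mathcal E'(\mu,R)>\mathcal E_{\rm OT}$.*

**A path beyond the threshold.** Take a scalar coupling $(G,X)$ with $\mathsf I(G;X)<R$ and correlation close to $\rho_{\rm OT}$. Draw $x_1\sim q$, draw each coordinate of $x_0$ from the conditional law of $G$, and join $x_0$ to $x_1$ by a segment. This conditional path can be sampled without simulation. Its initial law is within $o(1)$ of $p$ in expected total variation (Lemma A.3), and its KE is at most $2-2\mathbb E[GX]$.

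Conditionals that are nonlinear in $x_1$ thus reach an energy that no efficient use of Gaussian paths can reach. This gives a precise form to the closing suggestion of Shaul et al. (2023).

**Proof idea.** Complete proofs are in Appendix A. For $\theta\in\mathbb R$ and $\tau\ge0$, define the tilted law
$$\mu_{\theta,\tau}(dx)=\frac{e^{\theta x-\tau x^2/2}}{Z(\theta,\tau)}\,\mu(dx).$$
Write $\bar x(\theta,\tau)$ for its mean and $k(\theta,\tau)=\mathrm{KL}(\mu_{\theta,\tau}\|\mu)$.

By Theorem 3.1, it is enough to study $P$ conditioned on a ball of mass at least $1/n$. Up to a subexponential factor, this law is dominated by a product of tilts. The tilts share one value of $\tau$, and their average divergence is at most $R+o(1)$. The algorithm controls the parameters $\theta_j$, but validity forces the tilts to average back to $\mu$. This leaves only one possibility.

**Lemma 4.6.** *Let $\tau\ge0$, and let $\Theta$ be a random variable with $\mathbb E\,\mu_{\Theta,\tau}=\mu$. Put $s=\sqrt\tau$. Then $\Theta$ has the law of $sY_s$. In particular, $\mathbb E\,k(\Theta,\tau)=\mathsf I(s)$, and $\bar x(\Theta,\tau)$ has the law of $\hat X_s$.*

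*Proof.* Let $\nu(d\theta)=\mathbb P(\Theta\in d\theta)/Z(\theta,\tau)$. The hypothesis says that $\int e^{\theta x}\nu(d\theta)=e^{\tau x^2/2}$ for almost every $x\in J$. The Laplace transform is then finite and continuous in the interior of $J$, which contains $0$. By uniqueness, $\nu=\mathcal N(0,\tau)$. The measure $Z\nu$ is the law of $\tau X+\sqrt\tau N=sY_s$, and $\mu_{\theta,\tau}$ is the posterior of $X$ given $sY_s=\theta$. ∎

The divergence constraint now gives $s\le s_*$. The algorithm's remaining freedom is to align the $\theta_j$ with the coordinates of $z$. The best alignment is monotone, and it yields correlation $\rho(s)$.

## 5. Related work

Khrulkov et al. (2023) conjectured that the probability flow map is the OT map. Lavenant & Santambrogio (2022) gave a counterexample, and Pierret et al. (2026) and Biroli & Mézard (2026) study how the two differ. Rectification (Liu et al., 2023) and minibatch couplings (Pooladian et al., 2023) aim to reduce the difference. The integrated denoising error is comparable to the maximal correlation with a Gaussian (Zadik, 2026; arXiv:2612.49174). These results concern particular paths, whereas Theorem 4.1 concerns all query algorithms.

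Balakrishnan (2026) separates optimal from merely valid transport statistically, and asks whether a computational separation exists. Corollary 4.4 gives one in the query model. Taşkesen et al. (2023) prove #P-hardness of evaluating semi-discrete OT costs. Gupta et al. (2024) prove that posterior sampling for linear inverse problems can be hard even when scores are available. Lower bounds for sampling from scores are polynomial in $d$ (Xun & Price, 2026; arXiv:2612.27482; arXiv:2612.31494), and also use random codebooks.

Several ingredients here are known. The level $s_*$ is the collapse point of Biroli et al. (2024), and the jump in denoising error there is familiar for random codes (Merhav et al., 2010). The value $\mathcal E_{\rm OT}$ is an information-constrained transport cost (Saldi et al., 2015; Bai et al., 2020). Its identification with the limiting OT cost is a standard use of soft covering (Wyner, 1975; Cuff, 2013). Lemma A.1 is a form of Gibbs conditioning (Csiszár, 1984). The discretization in Theorem 4.2(ii) follows the martingale argument of Benton et al. (2024). Addario-Berry & Maillard (2020) found an exact query threshold for a different problem, optimization in a random energy model.

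## 6. Conclusions

We determined the least KE that any query-efficient generator can achieve on a class of random high-dimensional datasets. It equals the cost of the Flow Matching coupling and lies strictly above the OT cost. Progress past this point requires a different kind of access to the data.

The result is a black-box bound. Its hard instances have exponentially many atoms, and the task is to generate $q$ itself rather than the population $P$. The gap $\mathcal E_{\rm FM}-\mathcal E_{\rm OT}$ does not depend on $d$, but it may be numerically small. Three questions remain open: the best approximation ratio over all data distributions, the effect of full matrix-valued schedules, and hardness when the denoiser is given as a small circuit.

## References

- Addario-Berry, L. and Maillard, P. The algorithmic hardness threshold for continuous random energy models. *Math. Stat. Learn.*, 2020.
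- Albergo, M. S. and Vanden-Eijnden, E. Building normalizing flows with stochastic interpolants. *ICLR*, 2023.
- Anthony, M. and Shawe-Taylor, J. A result of Vapnik with applications. *Discrete Appl. Math.*, 1993.
- Bai, Y., Wu, X., and Özgür, A. Information constrained optimal transport: From Talagrand, to Marton, to Cover. arXiv:2008.10249, 2020.
- Balakrishnan, S. The fundamental limits of valid transport map estimation. arXiv:2606.30574, 2026.
- Benton, J., De Bortoli, V., Doucet, A., and Deligiannidis, G. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*, 2024.
- Biroli, G., Bonnaire, T., De Bortoli, V., and Mézard, M. Dynamical regimes of diffusion models. *Nature Communications*, 2024.
- Biroli, G. and Mézard, M. Some remarks on the connection between generative diffusion and optimal transport. arXiv:2610.13614, 2026.
- Csiszár, I. Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.*, 1984.
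- Cuff, P. Distributed channel synthesis. *IEEE Trans. Inf. Theory*, 2013.
- Guo, D., Shamai, S., and Verdú, S. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- Gupta, S., Jalal, A., Parulekar, A., Price, E., and Xun, Z. Diffusion posterior sampling is computationally intractable. *ICML*, 2024.
- Khrulkov, V., Ryzhakov, G., Chertkov, A., and Oseledets, I. Understanding DDPM latent codes through optimal transport. *ICLR*, 2023.
- Lavenant, H. and Santambrogio, F. The flow map of the Fokker–Planck equation does not provide optimal transport. *Appl. Math. Lett.*, 2022.
- Lipman, Y., Chen, R. T. Q., Ben-Hamu, H., Nickel, M., and Le, M. Flow matching for generative modeling. *ICLR*, 2023.
- Liu, X., Gong, C., and Liu, Q. Flow straight and fast: Learning to generate and transfer data with rectified flow. *ICLR*, 2023.
- Merhav, N., Guo, D., and Shamai, S. Statistical physics of signal estimation in Gaussian noise. *IEEE Trans. Inf. Theory*, 2010.
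- Pierret, E., Hertrich, J., Hurault, S., and Delon, J. Tessellations of semi-discrete flow matching. arXiv:2605.07513, 2026.
- Pooladian, A.-A., et al. Multisample flow matching: Straightening flows with minibatch couplings. *ICML*, 2023.
- Saldi, N., Linder, T., and Yüksel, S. Output constrained lossy source coding with limited common randomness. *IEEE Trans. Inf. Theory*, 2015.
- Shaul, N., Chen, R. T. Q., Nickel, M., Le, M., and Lipman, Y. On kinetic optimal probability paths for generative models. *ICML*, 2023.
- Song, Y., et al. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.
- Taşkesen, B., Shafieezadeh-Abadeh, S., and Kuhn, D. Semi-discrete optimal transport: Hardness, regularization and numerical solution. *Math. Program.*, 2023.
- Wyner, A. D. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.
- Xun, Z. and Price, E. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
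- Zadik, I. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321, 2026.
- *Integrated minimum mean-square error and entropic optimal transport.* arXiv:2612.49174.
- *Score accuracy and the query complexity of diffusion sampling.* arXiv:2612.27482.
- *Settling the query complexity of diffusion model sampling.* arXiv:2612.31494.

## A. Auxiliary computations and proofs

### A.1 Points found by an algorithm

*Proof of Theorem 3.1.* We use the relative deviation inequality (Anthony & Shawe-Taylor, 1993). For a class of sets of VC dimension at most $v$ and the empirical measure $P_M$ of $M$ samples,
$$\mathbb P\Big(\exists K:\ P(K)-P_M(K)>\sqrt{AP(K)/M}\Big)\le4(2M+1)^ve^{-A/4}.$$
The members of $\mathcal K$ are nonnegativity sets of functions in the span of $1,x_j,x_j^2$, so $v=2d+1$ suffices.

Fix an index $i$, and let $\#_i(K)$ count the data points in $K$ other than $x^i$. Take $M=n-1$ and $A=4(2d+3)\log(2n)$. There is an event $\Omega_i$, independent of $x^i$ and of probability at least $1-n^{-2}$, on which
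$$\#_i(K)\ge MP(K)-\sqrt{AMP(K)}\ge\tfrac12\big(MP(K)-A\big)\qquad\text{for all }K\in\mathcal K.$$
On $\Omega_i$ it follows that
$$1+nP(K)\le(A+2)\big(1+\#_i(K)\big).\tag{7}$$

Consider a query with center $c$. Let $K_x$ be the set of points at most as far from $c$ as $x$ is, in the norm of the query, and put $U(x)=P(K_x)$. Every data point in $K_{x^i}$ is at least as likely to be returned as $x^i$. On $\Omega_i$, the probability $w_i$ of returning $x^i$ therefore satisfies
$$w_i\le\frac1{1+\#_i(K_{x^i})}\le\frac{A+2}{1+nU(x^i)}.\tag{8}$$

Let $\beta$ denote the supremum of $P(B|K)$ in the theorem. Since $P$ has a density, for $0<u<1$ the set $\{U\le u\}$ belongs to $\mathcal K$ and has mass $u$. Taking large balls shows that $P(B)\le\beta$. Moreover,
$$\frac n{1+nU}\le\min(n,1/U)=1+\int_{1/n}^1\mathbf 1_{\{U\le u\}}\frac{du}{u^2}.$$
Integrating over $B$ gives
$$\int_B\frac{n}{1+nU}\,dP\le(1+\log n)\,\beta.\tag{9}$$

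Now run the algorithm on the dataset with $x^i$ deleted, and call its endpoint $\xi^{-i}$. This run and $\Omega_i$ are jointly independent of $x^i$. At each of its queries, toss a coin with success probability $w_i$, computed in the full dataset. Conditional on not returning $x^i$, a query to the full dataset has the same answer law as a query to the reduced one. We can thus couple the true run to agree with the reduced run until the first success.

Apply (8) and (9) to each query of the reduced run, integrating over $x^i$ first. This gives
$$\mathbb P\big(x^i\in B,\ \|\xi_1-x^i\|\le r\big)\le\mathbb P\big(\|\xi^{-i}-x^i\|\le r\big)+\frac1{n^2}+\frac Qn(A+2)(1+\log n)\beta .$$
By independence, the first term is at most $\sup_cP\{x:\|x-c\|\le r\}$. Sum over $i$ and use $(A+2)(1+\log n)\le30\,d\log^2(2n)$. ∎

### A.2 Conditioning on a ball

From here on $P=\mu^{\otimes d}$, and $C$ denotes constants depending only on $\mu$. We record two facts about tilts.

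**(F1)** Under $\mu_{\theta,\tau}$, the variance of $\log(d\mu_{\theta,\tau}/d\mu)$ is at most $C$.

**(F2)** The function $k$ is continuous and tends to infinity as $|\theta|+\tau\to\infty$.

To prove them, let $h(x)=\tau x^2/2-\theta x+\text{const}$, normalized so that $\min_Jh=0$. Let $\ell$ be the length of $\{x\in J:h(x)\le1\}$. By convexity, $\{x\in J:h(x)\le u\}$ has length at most $u\ell$ for $u\ge1$. The bounds on the density of $\mu$ give
$$\ell/C\le\int e^{-h}d\mu\le C\ell,\qquad\int h^2e^{-h}d\mu\le C\ell.$$
This proves (F1) and shows that $k=\log(1/\ell)+O(1)$. If $\ell$ is bounded below, then $h$ is a quadratic bounded by $1$ on a subinterval of $J$ of fixed length, so $\theta$ and $\tau$ are bounded. Continuity of $k$ follows from dominated convergence. This proves (F2).

**Lemma A.1.** *Let $K\in\mathcal K$ have mass $P(K)=e^{-u}>0$. There is a product measure $P'=\bigotimes_j\mu_{\theta_j,\tau_j}$ with*
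$$\sum_jk(\theta_j,\tau_j)\le u,\qquad P(\,\cdot\,|K)\le e^{C\sqrt d}P'.$$
*If $K$ is a ball, all $\tau_j$ are equal.*

*Proof.* Let $K$ have center $c$ and weights $\omega_j$. Consider the product measures
$$P_\tau\propto\exp\Big(-\frac\tau2\sum_j\omega_j(x_j-c_j)^2\Big)P.$$
Put $L_\tau=\log(dP_\tau/dP)$ and $k_\tau=\mathrm{KL}(P_\tau\|P)$. By (F1) and Chebyshev's inequality, there is $v=C\sqrt d\ge1$ such that $P_\tau(|L_\tau-k_\tau|\le v)\ge\frac12$ for all $\tau$.

If $u\le2v$, take $P'=P$. Otherwise, (F2) lets us choose $\tau>0$ with $k_\tau=u-2v$. The set $K'=\{L_\tau\ge k_\tau-v\}$ satisfies
$$P(K')\ge\tfrac12e^{-k_\tau-v}>e^{-u}.$$
The sets $K$ and $K'$ are sublevel sets of the same quadratic, so $K\subset K'$. Hence $e^{L_\tau}\ge e^{u-3v}$ on $K$, which means $P(\cdot|K)\le e^{3v}P_\tau$. ∎

Call a random triple $(G,\Theta,\mathsf T)$, with $\mathsf T\ge0$, *admissible* if
$$G\sim\gamma,\qquad\mathbb E\,\mu_{\Theta,\mathsf T}=\mu,\qquad\mathbb E\,k(\Theta,\mathsf T)\le R.$$
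When $\mathcal K$ is the family of balls, also require $\mathsf T$ to be constant. Let $\rho_{\mathcal K}$ be the supremum of $\mathbb E[G\,\bar x(\Theta,\mathsf T)]$ over admissible triples. It is nonnegative, since $(G,0,0)$ is admissible. For $x\in\mathbb R^d$, let $H_x=\frac1d\sum_j\delta_{x_j}$ be the histogram of its coordinates.

**Lemma A.2.** *For every $\varepsilon>0$ there are $\zeta,c_1>0$ such that the following holds for large $d$. Suppose $W_2(H_z,\gamma)\le\zeta$, and put*
$$B_z=\big\{x\in J^d:\ W_1(H_x,\mu)\le\zeta,\ \ \langle z,x\rangle\ge(\rho_{\mathcal K}+2\varepsilon)d\big\}.$$
*Then $P(B_z|K)\le e^{-c_1d}$ for every $K\in\mathcal K$ with $P(K)\ge1/n$.*

*Proof.* Consider parameters $(\theta_j,\tau_j)$, with equal $\tau_j$ in the case of balls, and write $\bar\mu=\frac1d\sum_j\mu_{\theta_j,\tau_j}$. We claim that for some $\zeta\in(0,1)$, in every dimension, the conditions
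$$W_2(H_z,\gamma)\le\zeta,\qquad\tfrac1d\sum_jk(\theta_j,\tau_j)\le R+\zeta,\qquad W_1(\bar\mu,\mu)\le2\zeta$$
imply
$$\tfrac1d\sum_jz_j\,\bar x(\theta_j,\tau_j)\le\rho_{\mathcal K}+\varepsilon.\tag{10}$$

If not, take counterexamples with $\zeta\to0$. By (F2), the empirical laws of $(z_j,\theta_j,\tau_j)$ are tight. Any subsequential limit is admissible, because $\mu_{\theta,\tau}$ depends continuously on its parameters and $k$ is continuous and nonnegative. The left side of (10) passes to the limit, because $\bar x$ is bounded and continuous and the second moments of $H_z$ are bounded. This contradicts the definition of $\rho_{\mathcal K}$.

Take $P'$ from Lemma A.1. Its average divergence is at most $(\log n)/d\le R+\zeta$ for large $d$. There are two cases.

- If $W_1(\bar\mu,\mu)\le2\zeta$, then (10) holds. Hoeffding's inequality and $\|z\|\le2\sqrt d$ give $P'(B_z)\le e^{-\varepsilon^2d/(8b^2)}$.
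- Otherwise, every $x\in B_z$ has $W_1(H_x,\bar\mu)>\zeta$. Under $P'$ this distance has mean at most $b/\sqrt d$, as one sees by integrating the standard deviation of the empirical distribution function. Changing one coordinate changes it by at most $2b/d$. McDiarmid's inequality gives $P'(B_z)\le e^{-\zeta^2d/(8b^2)}$ for large $d$.

In both cases the factor $e^{C\sqrt d}$ from Lemma A.1 is absorbed by decreasing the exponent. ∎

### A.3 The lower bound

A ball of radius $\kappa\sqrt d$ has volume at most $(\sqrt{2\pi e}\,\kappa)^d$. We may therefore fix $\kappa=\kappa(\mu,R)\in(0,1)$ such that
$$\sup_cP\{x:\|x-c\|\le\kappa\sqrt d\}\le e^{-(R+1)d}.\tag{11}$$

*Proof of Theorem 4.1.* We first prove the theorem with threshold $2-2\rho_{\mathcal K}$, for either choice of $\mathcal K$.

*Step 1: removing field queries.* Let $\eta=e^{-\delta d}$. Answer a field query by averaging $\lceil d^3/\eta^2\rceil$ independent posterior samples. If the average is farther than $\eta$ from the posterior mean, return the exact mean instead. These answers always have accuracy $\eta$.

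By Hoeffding's inequality in each coordinate, the exceptional case occurs during a run with probability at most $2d\,e^{\delta d}e^{-d^2/(2b^2)}=o(1)$. Apart from this event, the run is simulated by at most $e^{4\delta d}$ sample queries.

*Step 2: excluding well-aligned points.* Take $\zeta,c_1$ from Lemma A.2, and let $\delta<c_1/5$. For each $z$ with $W_2(H_z,\gamma)\le\zeta$, apply Theorem 3.1 with $B=B_z$ and $r=\kappa\sqrt d$. Such $z$ have probability $1-o(1)$. With (11), we obtain
$$\mathbb P\big(\exists i:\ x^i\in B_z,\ \|\xi_1-x^i\|\le\kappa\sqrt d\big)=o(1).\tag{12}$$

*Step 3: using validity.* By the gluing lemma, we can adjoin a point $X'$ that has law $q$ given the dataset and satisfies $\mathbb E\|\xi_1-X'\|^2\le\delta d$. Unconditionally $X'\sim P$, so $W_1(H_{X'},\mu)\le\zeta$ with probability $1-o(1)$. Markov's inequality and (12) give
$$\mathbb P\big(\langle z,X'\rangle\ge(\rho_{\mathcal K}+2\varepsilon)d\big)\le\delta/\kappa^2+o(1).$$
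Since $\|X'\|\le b\sqrt d$, the Cauchy–Schwarz inequality yields
$$\tfrac1d\,\mathbb E\langle z,X'\rangle\le\rho_{\mathcal K}+2\varepsilon+b\sqrt\delta/\kappa+o(1).$$
By (5) and the triangle inequality,
$$\sqrt{\mathcal E}\ge\Big(2-\tfrac2d\,\mathbb E\langle z,X'\rangle\Big)^{1/2}-\sqrt\delta.$$
After rescaling $\varepsilon$, for all sufficiently small $\delta$ and large $d$,
$$\mathcal E\ge2-2\rho_{\mathcal K}-\varepsilon.\tag{13}$$

*Step 4: evaluating the threshold for balls.* Take an admissible triple with $\mathsf T=s^2$ constant. By Lemma 4.6, $\mathsf I(s)\le R$ and $\mathbb E[G\bar x(\Theta,s^2)]\le\rho(s)$. In particular, $s\le s_*$.

The observation $Y_s$ can be obtained from $Y_{s_*}$ by scaling and adding independent noise. Under this coupling, $\hat X_s=\mathbb E[\hat X_{s_*}|\hat X_s]$. Extend an optimal coupling of $(G,\hat X_s)$ by drawing $\hat X_{s_*}$ conditionally independently of $G$. This shows $\rho(s)\le\rho(s_*)$. Hence $\rho_{\mathcal K}\le\rho(s_*)$, and (13) proves the theorem. ∎

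### A.4 The cost of Flow Matching

We need the following standard soft covering lemma.

**Lemma A.3.** *Let $(X,V)$ be real random variables with $X\sim\mu$ and $V\sim\nu$. Apply the channel from $X$ to $V$ independently to each coordinate of a sample from $q$, and let $\nu_q$ be the resulting law.*

*(a) If $\mathsf I(X;V)\le R$, then $\mathbb E\,\mathrm{KL}(\nu_q\|\nu^{\otimes d})=o(d)$.*

*(b) If $\mathsf I(X;V)<R$, then $\mathbb E\,\mathrm{TV}(\nu_q,\nu^{\otimes d})\to0$.*

*Proof.* The density of $\nu_q$ with respect to $\nu^{\otimes d}$ is $\frac1n\sum_ie^{\imath(x^i,v)}$, where $\imath$ is the information density. For an input and its own output, $\imath$ is a sum of $d$ i.i.d. integrable variables with mean $\mathsf I(X;V)$.

For (a), condition on the chosen input and its output, and apply Jensen's inequality to the other $n-1$ points. The expected divergence is at most
$$\mathbb E\log(1+e^{\imath}/n)\le\log2+\mathbb E(\imath-\log n)_+=o(d).$$

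For (b), choose $\mathsf I(X;V)<R'<R$ and split each summand according to whether $\imath>R'd$. The upper parts contribute at most $2\,\mathbb P(\imath>R'd)$ to the expected $L^1$ distance. By a variance bound, the lower parts contribute at most $(e^{R'd}/n)^{1/2}$. Both tend to zero. ∎

Let $\psi_s$ be the flow of (4) for the scalar law $\mu$. On vectors it acts coordinatewise, and it is then the flow for $P$. We have $\partial_yD_\mu=s\operatorname{Var}(X|Y_s=y)\in[0,sb^2]$. Hence $\psi_s$ is increasing and $\psi_s^{-1}$ is $1$-Lipschitz. The monotone coupling maximizes correlation, so
$$\rho(s)=\mathbb E\big[G\,D_\mu(\psi_s(G),s)\big]=\mathbb E\big[\psi_s^{-1}(Y_s)\,X\big].\tag{14}$$
In particular, $\rho$ is continuous.

*Proof of Theorem 4.2(i).* Write $\mathcal D$ for the dataset, and let $X\sim q$ and $Y_s=sX+N$. Unconditionally, $X\sim P$.

*Step 1: the denoiser.* Put
$$\operatorname{mse}(s)=\mathbb E\|X-D_q(Y_s,s)\|^2,\qquad\Delta(s)=\mathbb E\|D_q(Y_s,s)-D_P(Y_s,s)\|^2.$$
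Since $D_q=\mathbb E[X|Y_s,\mathcal D]$ and $D_P=\mathbb E[X|Y_s]$, we have $\Delta(s)=d(1-\lambda(s))-\operatorname{mse}(s)\le d$. By (3), the chain rule, and Lemma A.3(a),
$$\int_0^{s_*}s\Delta(s)\,ds=dR-\mathsf I(X;Y_{s_*}|\mathcal D)=\mathsf I(\mathcal D;Y_{s_*})=o(d).$$
Also $\mathsf I(X;Y_s|\mathcal D)\le\log n$ for all $s$, so $\int_{s_*}^\infty s\operatorname{mse}(s)\,ds=o(d)$. Fix $s_1\in(s_*,s_*+1)$. As $\operatorname{mse}$ is nonincreasing and $\Delta\le d$,
$$\operatorname{mse}(s_1)=o(d),\qquad\int_0^{s_1}\sqrt{\Delta(s)}\,ds\le(s_1-s_*+o(1))\sqrt d.\tag{15}$$

*Step 2: the flow up to $s_1$.* Given $\mathcal D$, the solution $y_s$ of (4) has the law of $Y_s$. The map $D_P(\cdot,s)$ is $sb^2$-Lipschitz. Grönwall's inequality, (15), and the Lipschitz bound on $\psi_{s_1}^{-1}$ give
$$\big(\mathbb E\|\psi_{s_1}^{-1}(y_{s_1})-z\|^2\big)^{1/2}\le e^{b^2s_1^2/2}(s_1-s_*+o(1))\sqrt d.$$
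Draw $x^i$ from the posterior given $y_{s_1}$. The pair $(x^i,y_{s_1})$ has the law of $(X,Y_{s_1})$. By (14),
$$\tfrac1d\,\mathbb E\langle z,x^i\rangle=\rho(s_1)+O(s_1-s_*)+o(1).\tag{16}$$

*Step 3: the flow ends at $x^i$.* The index $i$ is uniform and independent of $\mathcal D$. By (11), with probability $1-o(1)$ no other data point lies within $\kappa\sqrt d$ of $x^i$. A second posterior draw has mean squared distance $2\operatorname{mse}(s_1)=o(d)$ from $x^i$, so it equals $x^i$ with probability $1-o(1)$. Thus the posterior weights $w_l$ at level $s_1$ satisfy
$$\sum_{l\ne i}w_l/w_i<\frac{\kappa}{4b}<1\tag{17}$$
with probability $1-o(1)$.

Work on these events. Along the flow, $w_l/w_i=e^{-sg_l(s)}$, where
$$g_l(s)=\langle y_s,x^i-x^l\rangle-\tfrac s2\big(\|x^i\|^2-\|x^l\|^2\big).$$
Differentiating gives
$$g_l'(s)=\tfrac12\|x^i-x^l\|^2+\langle D_q(y_s,s)-x^i,\ x^i-x^l\rangle.$$
While (17) holds, we have $g_l>0$ and $\|D_q-x^i\|\le\kappa\sqrt d/2$, and hence $g_l'\ge0$. So (17) persists for all $s\ge s_1$, and its left side tends to zero. It follows that $D_q(y_s,s)\to x^i$ and $T_q(z)=x^i$.

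We may therefore replace $x^i$ by $T_q(z)$ in (16). Let $d\to\infty$ and then $s_1\downarrow s_*$, and use $\mathbb E\|T_q(z)\|^2=d$. ∎

*Proof of Theorem 4.2(ii).* Fix $0<s_0<s_*$ with $2-2\rho(s_0)<\mathcal E_{\rm FM}+\varepsilon$. Compute $y=\psi_{s_0}(z)$, which needs no queries. Request one posterior sample at $(y,s_0)$, and join $z$ to it by a straight segment.

Compare this with the ideal experiment in which $X\sim q$, $y=Y_{s_0}$ and $z=\psi_{s_0}^{-1}(y)$. There the output has law $q$, and its cost is $2-2\rho(s_0)$ by (14). By Lemma A.3(b), the experiments differ by $o(1)$ in total variation. In both, the output has norm at most $b\sqrt d$, and $z$ is unconditionally Gaussian. Validity and the cost bound therefore transfer with error $o(1)$.

To use field queries instead, consider $\theta_\tau=\tau X+W_\tau$ for a Brownian motion $W$, so that $\theta_{s^2}$ plays the role of $sY_s$. Given $\mathcal D$, and in its own filtration, this process solves
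$$d\theta_\tau=M_\tau\,d\tau+d\widetilde W_\tau,\qquad M_\tau=D_q(\theta_\tau/\sqrt\tau,\sqrt\tau),$$
where $\widetilde W$ is a Brownian motion and $M_\tau$ is a bounded martingale.

Fix $s_1>s_*$. Starting from $s_0y$, run $d^2$ Euler–Maruyama steps of length $h=(s_1^2-s_0^2)/d^2$, and output the answer to a final field query. By Girsanov's theorem and orthogonality of martingale increments, the KL divergence of the exact process from the scheme is at most $hb^2d+s_1^2\eta^2=o(1)$. In the exact process, $\mathbb E\|M_{s_1^2}-X\|^2=o(d)$ by (15). Pinsker's inequality and the preceding comparison finish the proof. ∎

### A.5 The gap to optimal transport

*Proof of Theorem 4.3.*

*The limit.* Mutual information is convex over couplings with fixed marginals. Mixing with the independent coupling therefore shows that $\rho_{\rm OT}$ is continuous in $R>0$ and is approached by couplings with $\mathsf I(G;X)<R$.

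Apply such a coupling coordinatewise to a sample from $q$. By Lemma A.3(b), the resulting vector can be coupled to equal, with probability $1-o(1)$, a vector that has law $p$ given $\mathcal D$. Both vectors are unconditionally Gaussian, so the exceptional event costs $o(d)$. Hence $\limsup\frac1d\mathbb E\,W_2^2(p,q)\le\mathcal E_{\rm OT}$.

Conversely, let $(z,X)$ be an optimal coupling of $p$ and $q$ given $\mathcal D$. The coordinates of $z$ are independent of each other and of $\mathcal D$, so
$$\sum_j\mathsf I(z_j;X_j)\le\mathsf I(z;X,\mathcal D)=\mathsf I(z;X|\mathcal D)\le\log n.$$
The average law of the pairs $(z_j,X_j)$ is a coupling of $\gamma$ and $\mu$ with information at most $R+o(1)$. This gives the matching lower bound.

*Strict inequality.* Let $s=s_*$ and $G=\psi_s^{-1}(Y_s)$, with $X\sim\mu$ scalar. The pair $(G,X)$ has information $R$ and correlation $\rho(s_*)$. Its density with respect to $\gamma\otimes\mu$ is
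$$r(g,x)=\frac{\exp\big(s\psi_s(g)x-s^2x^2/2\big)}{Z(s\psi_s(g),s^2)}.$$
The map $\psi_s$ is not affine. Otherwise $sX+N$ would be Gaussian, and dividing characteristic functions would make $X$ Gaussian.

The functions $1,g,\psi_s(g)$ are thus linearly independent on some compact interval. Choose a bounded, compactly supported $f$ with
$$\mathbb Ef(G)=0,\qquad\mathbb E[Gf(G)]=1,\qquad\mathbb E[\psi_s(G)f(G)]=-1.$$
For small $\alpha>0$, the function $r(g,x)+\alpha f(g)x$ is the density of a coupling of $\gamma$ and $\mu$. Its correlation is $\rho(s_*)+\alpha$. The derivative of its information at $\alpha=0$ is
$$\iint f(g)\,x\log r(g,x)\,d\gamma\,d\mu=-s<0.$$
So the coupling is feasible for small $\alpha$, and $\rho_{\rm OT}>\rho(s_*)$.

*The bounds (6).* Let $S$ be the increasing map from $\mu$ to $\gamma$. Put $\rho_\infty=\mathbb E[XS(X)]\le1$, so that $\mathcal E_\infty=2-2\rho_\infty$ and $\rho_{\rm OT}\le\rho_\infty$. The coupling
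$$G=\sqrt{1-e^{-2R}}\,S(X)+e^{-R}N\tag{18}$$
has information $R$ and correlation $\sqrt{1-e^{-2R}}\,\rho_\infty$. This proves the first bound.

For the second, let $\Psi$ be a convex function on $J$ with $\Psi'=S$. It is bounded, because $S$ is integrable. Fenchel's inequality $gx\le\Psi^*(g)+\Psi(x)$ is an equality at $g=S(x)$. Hence
$$\rho_\infty-\rho(s)\ge\mathbb E\big[\Psi(X)-\Psi(\hat X_s)\big].$$
The right side is the expected Jensen gap of the posterior.

Write $J=[j_-,j_+]$ and $v=Y_s/s$. For $v\in[j_-+1/s,\ j_+-1/s]$, the density of $v$ is bounded below by a positive constant. For such $v$, the posterior also dominates a fixed positive multiple of the uniform law on $[v-1/s,v+1/s]$. The Jensen gap is a nonnegative concave functional of the law, and for this uniform law it equals
$$\frac s4\int_{-1/s}^{1/s}(1/s-|u|)^2\,S'(v+u)\,du.$$
Integrating over $v$ gives, for large $s$,
$$\rho_\infty-\rho(s)\ge\frac{S(j_+-2/s)-S(j_-+2/s)}{Cs^2}\ge\frac{\sqrt{\log s}}{Cs^2}.$$
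The last step holds because each of the two end intervals has $\mu$-mass $O(1/s)$. Finally, $\log s_*=R+O(1)$. ∎

### A.6 Coordinatewise noise levels

*Proof of Theorem 4.5.* Let $\mathcal K$ be the family of axis-parallel ellipsoids. By (13), we may take $\mathcal E'=2-2\rho_{\mathcal K}$. It remains to show that $\rho_{\mathcal K}<\rho_{\rm OT}$.

The compactness argument in Lemma A.2 shows that some admissible triple $\Xi=(G,\Theta,\mathsf T)$ attains $\rho_{\mathcal K}$. If $\mathsf T$ is constant, then $\rho_{\mathcal K}\le\rho(s_*)<\rho_{\rm OT}$, by Step 4 of Appendix A.3 and Theorem 4.3.

Suppose $\mathsf T$ is not constant. Given $\Xi$, draw $X\sim\mu_{\Theta,\mathsf T}$. Then $X\sim\mu$, $\mathbb E[GX]=\rho_{\mathcal K}$, and $\mathsf I(\Xi;X)=\mathbb E\,k(\Theta,\mathsf T)\le R$. Choose a bounded, compactly supported $f$ and a quadratic polynomial $\chi$ with
$$\mathbb Ef(\Xi)=0,\qquad\mathbb E[\mathsf Tf(\Xi)]=1,$$
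$$\mathbb E\chi(X)=\mathbb E[X\chi(X)]=0,\qquad\mathbb E[X^2\chi(X)]=1.$$
Add $\alpha f\chi$ to the density of $(\Xi,X)$ with respect to the product of its marginals. For small $\alpha>0$ the result is a probability density with the same marginals and the same value of $\mathbb E[GX]$. Its information has derivative $-\frac12$ at $\alpha=0$. We thus obtain a coupling of $\gamma$ and $\mu$ with correlation $\rho_{\mathcal K}$ and information strictly below $R$.

Only the coupling $G=S(X)$ attains $\rho_\infty$, and it has infinite information. Hence $\rho_{\mathcal K}<\rho_\infty$. With $R$ replaced by a sufficiently large number, (18) is then a coupling with finite information and correlation above $\rho_{\mathcal K}$. Mixing in a small amount of it keeps the information below $R$ and strictly raises the correlation. Therefore $\rho_{\mathcal K}<\rho_{\rm OT}$. ∎
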